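# Truncated Solutions, Lattice Bounds, and a Stable Characterization of $L^p$

Claude

*Autonomous unpublished manuscript*

**Abstract.** In $L^p$, $1<p<\infty$, the minimum norm solution of finitely many linear equations under lattice bounds is the truncation of a minimum norm solution of a problem without bounds, provided a quasi-relative interior point is feasible. We ask in which Banach lattices this remains true, exactly or approximately. If the dimension is at least three and some feasible truncation always comes within a factor $K$ of the optimal value, then the lattice is lattice isomorphic to an $L^p$ space, $1\le p\le\infty$, with distortion at most $(\sqrt K+\sqrt{K-1})^C$. The constant $C$ is absolute, and the bound is optimal apart from its value. Among reflexive strictly convex lattices of dimension at least three, either optimality or uniqueness of the feasible truncation characterizes $L^p$ isometrically.

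**Key Words.** Minimum norm problems, lattice bounds, quasi-relative interiors, Banach lattices, stability.

## 1. Introduction

Our starting point is the minimum norm problem with lattice bounds. Let $X$ be a real Banach lattice, let $A:X\to\mathbb R^n$ be continuous and linear, let $b\in\mathbb R^n$, and let $\alpha\le\beta$ in $X$. Consider

$$\text{(P)}\quad \mu=\inf\{\|x\|:Ax=b,\ \alpha\le x\le\beta\}$$

under the constraint qualification

$$\text{(BLCQ)}\quad \exists\hat x\in\operatorname{qri}[\alpha,\beta]\text{ such that }A\hat x=b.$$

Limber and Goodrich (Ref. 1), using the duality theory of Borwein and Lewis (Ref. 2), obtained Lagrange multipliers for the bounds in every reflexive Banach lattice. Their description of the solution is confined to $L^p$, $1<p<\infty$. There the solution is

$$(\alpha\vee u)\wedge\beta,\qquad u=\operatorname{sign}(a)|a|^{q-1},\quad a\in\operatorname{ran}A^*,\quad 1/p+1/q=1,$$

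and no other feasible point has this form. See Ref. 3 for an earlier treatment of positivity constraints and Ref. 4 for other integral objectives.

The functions $u$ above are exactly the solutions of the problems with the same map $A$, arbitrary data, and no bounds. Read in this way, the description makes sense in every Banach lattice. Where is it true, and how much can be lost by using it elsewhere?

Let $\tau(X)$ be the infimum of the numbers $K\ge1$ such that every problem satisfying (BLCQ) has a feasible truncation of this kind with norm at most $K\mu$. Let $d(X)$ be the infimum of $\|S\|\|S^{-1}\|$ over all lattice isomorphisms $S$ of $X$ onto spaces $L^p(\nu)$, $1\le p\le\infty$. Empty infima are $+\infty$. Our main result is that

$$d(X)\le\left(\sqrt{\tau(X)}+\sqrt{\tau(X)-1}\right)^C\tag{1}$$

for every Banach lattice of dimension at least three, with an absolute constant $C$. This contains an isometric characterization of $L^p$, an isomorphic one, and a stability estimate that does not depend on the dimension.

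In Section 2, we prove that feasible truncations exist in all smooth, uniformly convex lattices. Examples then show that (1) fails in dimension two and is optimal apart from the value of $C$. We also compare (1) with the characterizations of Bohnenblust, Ando, and Tzafriri (Refs. 5–7). In Section 3, we translate the question into an inequality for a vector and a functional that norms it.

Sections 4 and 5 use this inequality to estimate norms of disjoint sums. In Section 6, we prove (1), obtain the explicit bound $d(X)\le(4\tau(X)+1)^2$ in infinite dimensions, and discuss special cases.

## 2. Truncated Solutions

**2.1. Definitions and Existence.** A point $x$ of a convex set $D$ belongs to $\operatorname{qri}D$ if the closed cone generated by $D-x$ is a subspace. We use two consequences of (BLCQ) from Ref. 2. First, $b$ lies in the relative interior of $A[\alpha,\beta]$. Second, a minimizer of a continuous convex function $f$ over the feasible set minimizes $f-\langle\cdot,a\rangle$ over $[\alpha,\beta]$ for some $a\in\operatorname{ran}A^*$. Note also that

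$$|x|\le e/2\quad\Rightarrow\quad x\in\operatorname{qri}[-e,e],\tag{2}$$

because the cone generated by $[-e,e]-x$ is then the ideal generated by $e$.

Nonzero vectors $u\in X$ and $a\in X^*$ are *aligned* if $\langle u,a\rangle=\|u\|\|a\|$. Write $Tu=(\alpha\vee u)\wedge\beta$.

**Definition 2.1.** A vector $u$ is *free* for $A$ if $\|u\|\le\|x\|$ whenever $Ax=Au$. A *truncated solution* of (P) is a feasible point $Tu$ with $u$ free for $A$.

By the Hahn–Banach theorem, $u\ne0$ is free if and only if it is aligned with some $a\in\operatorname{ran}A^*$. The number $\tau(X)$ measures the best truncated solution of the worst problem.

A reflexive Banach lattice can be represented as an order ideal of measurable functions on a disjoint union of probability spaces, with the dual acting by integration (Ref. 8, Proposition 1.a.9 and Theorem 1.b.14). We use this representation for all reflexive lattices, and pointwise statements hold almost everywhere. Thus

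$$(Tu-u)(x-Tu)\ge0,\qquad x\in[\alpha,\beta].\tag{3}$$

An aligned pair satisfies $ua\ge0$. Changes of sign are isometries and carry order intervals to order intervals, so we may arrange that $u,a\ge0$.

If $X$ is smooth, then $a$ vanishes wherever $u$ does, since $a1_{\{u\ne0\}}$ also norms $u$. If $X$ is strictly convex, then likewise $u$ vanishes wherever $a$ does.

**Theorem 2.1.** If $X$ is smooth and uniformly convex, then every problem satisfying (BLCQ) has a truncated solution.

**Proof.** Let $j:X^*\to X$ be the duality map, defined by $\|ja\|=\|a\|$ and $\langle ja,a\rangle=\|a\|^2$. It is continuous and homogeneous. Let $Y$ be the subspace parallel to the affine hull of $A[\alpha,\beta]$, and define

$$F:Y\to Y,\qquad F(\lambda)=ATj(A^*\lambda)-b.$$

We need a zero of $F$, and may suppose that $Y\ne\{0\}$. For a unit vector $\lambda\in Y$, put $a=A^*\lambda$ and $u=ja$. The functions $u$ and $a$ have the same sign. Hence, as $R\to\infty$,

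$$\langle F(R\lambda),\lambda\rangle=\langle T(Ru)-\hat x,a\rangle$$

increases to

$$\langle\beta,a_+\rangle-\langle\alpha,a_-\rangle-\langle\hat x,a\rangle=\sup_{x\in[\alpha,\beta]}\langle Ax-b,\lambda\rangle.$$

This is positive, since $b$ is a relative interior point. By compactness and monotonicity, a single $R$ gives $\langle F(R\lambda),\lambda\rangle>0$ for all unit $\lambda\in Y$. Brouwer's theorem provides a zero. □

**2.2. Examples.** In $L^p(\nu)$, $1<p<\infty$, pointwise minimization shows that the minimizer of $(1/p)\|x\|_p^p-\langle x,a\rangle$ over $[\alpha,\beta]$ is $T(\operatorname{sign}(a)|a|^{q-1})$. Under (BLCQ), the solution of (P) is therefore its only truncated solution, and $\tau=1$. This is the result of Ref. 1, and it holds for any measure $\nu$.

**Example 2.1.** Every smooth, strictly convex lattice norm on $\mathbb R^2$ has $\tau=1$.

Let $y=Tu$ be a truncated solution, and let $x\ne y$ be feasible. If $u=0$, then $|y|\le|x|$. Otherwise, take $a\in\operatorname{ran}A^*$ aligned with $u$, and arrange that $u,a\ge0$. We have $\langle x-y,a\rangle=0$. If a coordinate of $u$ vanishes, then $x$ and $y$ agree in the other coordinate, and again $|y|\le|x|$.

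In the remaining case, we may suppose that $x_1>y_1$ and $x_2<y_2$. By (3), $y_1/u_1\ge1\ge y_2/u_2$. The point of least norm on the line through $x$ and $y$ is $tu$, where $t=\langle y,a\rangle/\langle u,a\rangle$ is a weighted mean of these two ratios. Thus $y$ lies between $tu$ and $x$, and $\|y\|\le\|x\|$.

**Example 2.2.** For $\epsilon>0$, let $X_\epsilon$ be $\ell^2$ with the smooth, uniformly convex lattice norm

$$\|x\|^2=\|x\|_2^2+\epsilon\|x\|_4^2.$$

We claim that

$$\tau(X_\epsilon)^2\le1+\min\{\epsilon,\epsilon^2\},\qquad d(X_\epsilon)^2=1+\epsilon.\tag{4}$$

The gradient of $\frac12\|\cdot\|^2$ at $u$ is $\omega_uu$, where $\omega_u=1+\epsilon u^2/\|u\|_4^2$ and $\omega_0=1$. These weights lie in $[1,1+\epsilon]$. Let $y=Tu$ be a truncated solution, let $x$ be feasible, and put $z=x-y$. Since $u$ is free, $\sum\omega_uuz=0$. Hence $\sum\omega_uyz\ge0$ by (3), and

$$\|y\|_2^2\le\sum\omega_uy^2\le\sum\omega_ux^2\le\|x\|^2,$$

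the last step by the Cauchy–Schwarz inequality. This gives $\|y\|^2\le(1+\epsilon)\|x\|^2$. Convexity of $\|\cdot\|_4^2$ also gives

$$\|x\|^2\ge\|y\|^2+2\sum(\omega_y-\omega_u)yz+\|z\|_2^2\ge\|y\|^2-\epsilon^2\|y\|_2^2,$$

so $\|y\|^2\le(1+\epsilon^2)\|x\|^2$. This proves the first part of (4).

Each coordinate vector has norm $\sqrt{1+\epsilon}$, while the sum of $N$ of them has norm $(N+\epsilon\sqrt N)^{1/2}$. Letting $N\to\infty$, we see that a lattice isomorphism onto $L^p$ requires $p=2$ and distortion at least $\sqrt{1+\epsilon}$. The identity onto $\ell^2$ attains this value.

Given $K>1$, take $\epsilon=\sqrt{2(K-1)}$. Then $\tau(X_\epsilon)\le K$ and

$$\sqrt K+\sqrt{K-1}\le1+\sqrt2\,\epsilon\le(1+\epsilon)^{3/2}=d(X_\epsilon)^3.\tag{5}$$

So (1) has the correct form for every $K>1$. In particular, the square root in the resulting estimate $d-1=O(\sqrt{\tau-1})$, as $\tau\to1$, cannot be improved.

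**2.3. Comparison of Characterizations.** Bohnenblust (Ref. 5) assumes that the norm of a sum of two disjoint vectors is a function of their norms. Ando (Ref. 6) assumes that all closed sublattices are ranges of positive contractive projections. The isomorphic theorems of Tzafriri (Ref. 7) and Zippin (Ref. 9) rest on the equivalence of normalized disjoint sequences. See Ref. 8, Section 1.b, and the recent survey in Ref. 10. For linear inverse problems, Csiszár (Ref. 11) derives particular objectives from exact axioms on the selection rule.

The case $\tau=1$ of (1) is close in spirit to these results. The approximate case needs more than an approximate form of Bohnenblust's hypothesis. Indeed, if $r\ne p$ is close to $p$, then $\ell^p(\ell^r)$ satisfies

$$\|x+y\|=(\|x\|^p+\|y\|^p)^{1/p}$$

for disjoint $x,y$ up to a factor arbitrarily close to one, and yet $d(\ell^p(\ell^r))=\infty$. The main task is to keep such errors from accumulating over long sums.

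## 3. Restrictions of Aligned Pairs

For a reflexive Banach lattice $X$, let $\kappa(X)\in[1,\infty]$ be the infimum of the numbers $K\ge1$ such that

$$\|u1_E\|\,\|a1_E\|\le K\langle u1_E,a\rangle\tag{6}$$

for every aligned pair $(u,a)$ and every measurable set $E$.

**Theorem 3.1.** If $X$ is a Banach lattice with $\tau(X)<\infty$, then $X$ is reflexive and $\kappa(X)\le\tau(X)$.

**Proof.** If $X$ is not reflexive, James' theorem (Ref. 12) gives a functional $a$ that does not attain its norm. The only free vector for $A=\langle\cdot,a\rangle$ is zero. Choose $\hat x$ with $b=A\hat x\ne0$, and take $\beta=-\alpha=2|\hat x|$. This problem satisfies (BLCQ) and has no truncated solution. Hence $X$ is reflexive.

Fix $K>\tau(X)$. Suppose first that the dual norm is Gateaux differentiable at $a\ne0$, with derivative $u$. The free vectors for $A=\langle\cdot,a\rangle$ are then the multiples of $u$. To prove (6), we may assume that $b=\|a1_E\|>0$. Choose a unit vector $x$ supported in $E$ with $\langle x,a\rangle=b$, and put

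$$\beta=-\alpha=2|x|+R|u|1_E,\qquad R>0.$$

By (2), (BLCQ) holds, and $\mu\le1$. So there is a feasible $y=T(\lambda u)$ with $\|y\|\le K$. Write $h=\langle u1_E,a\rangle$. Since $ua\ge0$, we must have $\lambda>0$ and

$$b=\langle y,a\rangle\le\lambda h.$$

In particular $h>0$, and we may take $R\ge b/h$. Then

$$|y|\ge\min\{\lambda,R\}|u|1_E\ge(b/h)|u|1_E,$$

which proves (6).

Now let $(u,a)$ be any aligned pair with $\|u\|=1$. Choose $c\in X^*$ supported in $E$ with $\|c\|\le1$ and $\langle u,c\rangle=\|u1_E\|$, and put

$$v=\|a1_E\|c-Ka1_E.$$

We must show that $\langle u,v\rangle\le0$. The norm of a reflexive space is differentiable on a dense set (Ref. 13). So there are points of differentiability $a_k=a+(v+v_k)/k$ with $v_k\to0$. Let $u_k$ be the derivatives. Since $\langle u_k-u,a_k-a\rangle\ge0$,

$$\begin{aligned}\langle u,v\rangle&\le\langle u_k,v\rangle+2\|v_k\|\\&\le\|a1_E\|\|u_k1_E\|-K\langle u_k1_E,a\rangle+2\|v_k\|\\&\le(1+K)\|a_k-a\|+2\|v_k\|,\end{aligned}$$

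where the last step uses (6) for $(u_k,a_k)$. The right side tends to zero. □

Only one linear equation and symmetric bounds were used. For regular norms there is a converse, valid for any number of equations.

**Theorem 3.2.** Let $X$ be smooth and uniformly convex, with $\kappa(X)<\infty$. Every truncated solution $y$ satisfies $\|y\|\le(\kappa(X)+1)\mu$. Consequently,

$$\kappa(X)\le\tau(X)\le\kappa(X)+1.$$

**Proof.** Let $y=Tu$ with $u$ free, and let $x$ be feasible. If $u=0$, then $|y|\le|x|$. Otherwise, take $a\in\operatorname{ran}A^*$ aligned with $u$, and arrange that $u,a\ge0$. Put

$$F=\{x>y\},\qquad v=(y-x_+)_+,\qquad z=v+u1_F.$$

By (3), $0\le u\le y$ on $F$, and $y\le u$ on $\{x<y\}$. It follows that

$$|y|\le|x|+v,\qquad v\le(y-x)_+,\qquad 0\le z\le u.$$

Since $\langle x-y,a\rangle=0$,

$$\langle z,a\rangle\le\langle(x-y)1_F,a\rangle+\langle y1_F,a\rangle\le\|x\|\|a1_F\|.$$

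If $a1_F=0$, this forces $z=0$, because $a>0$ wherever $u>0$. Otherwise, write $z=\int_0^1u1_{E_t}\,dt$ with $E_t=F\cup\{v>tu\}$. By (6),

$$\|z\|\|a1_F\|\le\int_0^1\|u1_{E_t}\|\|a1_{E_t}\|\,dt\le\kappa(X)\langle z,a\rangle.$$

In both cases $\|v\|\le\kappa(X)\|x\|$, which proves the first assertion. The second follows from Theorems 2.1 and 3.1. □

Uniqueness of truncated solutions leads to the same inequality.

**Proposition 3.1.** Let $X$ be reflexive. If no problem with $n=2$ satisfying (BLCQ) has two distinct truncated solutions, then $\kappa(X)=1$.

**Proof.** Let $(u,a)$ be aligned, with $a1_E\ne0$. Choose a unit vector $x$ supported in $E$ and aligned with $a1_E$, and put $t=\langle u1_E,a\rangle/\|a1_E\|$. Both $u$ and $tx$ are free for

$$Az=(\langle z,a\rangle,\langle z,a1_E\rangle).$$

Take $b=A(u1_E)=A(tx)$ and $\beta=-\alpha=2(|u|1_E+t|x|)$. Then (BLCQ) holds, and $u1_E=Tu$ and $tx=T(tx)$ are truncated solutions. They must coincide, so $\|u1_E\|=t$. □

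**Example 3.1.** Inequality (1) cannot be reversed. On $\mathbb R^3$, let

$$\|x\|^2=\|(x_1,x_2)\|_r^2+x_3^2,\qquad r>2.$$

For $s>0$, the vector $u=(1,s,s^{r/2})$ is aligned with $a=(c,cs^{r-1},s^{r/2})$ for some $0<c\le1$. With $E=\{2,3\}$, inequality (6) requires $s^{1+r/2}\le2Ks^r$, which fails for small $s$. Thus $\tau=\infty$, although $d\to1$ as $r\to2$.

## 4. Balanced Vectors

Throughout Sections 4 and 5, $X$ is reflexive and $\kappa=\kappa(X)$ is finite. Define $\delta\ge0$ by $\cosh^2\delta=\kappa$, so that

$$e^\delta=\sqrt\kappa+\sqrt{\kappa-1},\qquad\log\kappa\le2\delta.$$

All constants implied by $O(\cdot)$ are absolute. We write $w(s)=\cosh(s/2)$.

A *system* is a finite sequence $x_1,\dots,x_N$ of disjoint positive unit vectors. For a probability vector $h$, put

$$\Phi(h)=\sup\Big\{\sum h_i\log c_i:\ c_i>0,\ \Big\|\sum c_ix_i\Big\|\le1\Big\}.$$

This is the entropy, or indicator, function associated with Lozanovskii's factorization; see Refs. 14–16. Its properties that do not involve $\kappa$ are known, and we include the short proofs.

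The function $\Phi$ is finite, convex, and lower semicontinuous on the simplex, hence continuous along segments. It vanishes at the vertices, and on a face it is the entropy function of the corresponding subsystem.

If all $h_i>0$, the supremum is attained at a unique $c$. We call the unit vector $u=\sum c_ix_i$ the *balanced vector* for the weights $h$. By definition, $(\log c_i)$ is a subgradient of $\Phi$ at $h$. For a nonempty index set $I$, write

$$u_I=\sum_{i\in I}c_ix_i,\qquad h_I=\sum_{i\in I}h_i.$$

**Lemma 4.1.** (a) For a balanced vector and numbers $r_i\ge0$,

$$\sum_ih_ir_i\le\Big\|\sum_ir_ic_ix_i\Big\|,\tag{7}$$

$$\sum_{i\in I}\frac{h_i}{h_I}r_i\le\frac{\kappa}{\|u_I\|}\Big\|\sum_{i\in I}r_ic_ix_i\Big\|.\tag{8}$$

(b) Let $\theta\in[0,1]$, and suppose that $|\Phi(h)-\theta\sum h_i\log h_i|\le\eta$ for all positive probability vectors $h$. Then, with $1/0=\infty$,

$$\Big|\log\Big\|\sum t_ix_i\Big\|-\log\|t\|_{1/\theta}\Big|\le\eta,\qquad t\ne0.$$

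**Proof.** Inequality (7) is the first-order condition at the maximizer. It shows that the functional $\sum r_ic_ix_i\mapsto\sum h_ir_i$ has norm one on the span of the system. A norm-preserving extension $a$ is aligned with $u$. If $E$ is the support of $u_I$, then (6) gives $\|a1_E\|\le\kappa h_I/\|u_I\|$, and (8) follows.

For (b), it suffices to consider $t_i>0$. We claim that

$$\log\Big\|\sum t_ix_i\Big\|=\max_h\Big\{\sum h_i\log t_i-\Phi(h)\Big\}.\tag{9}$$

Normalize so that the left side is zero. The right side is then at most zero. Let $a$ be a unit functional aligned with $\sum t_ix_i$, and take $h_i=\langle t_ix_i,a\rangle$. For any admissible $c$, Jensen's inequality gives

$$\sum h_i\log(c_i/t_i)\le\log\Big\langle\sum c_ix_i,a\Big\rangle\le0.$$

This proves (9). The entropy function of the coordinate system in $\ell^{1/\theta}_N$ is $\theta\sum h_i\log h_i$. The hypothesis extends to the boundary of the simplex by continuity along segments, and (b) follows by applying (9) in both spaces. □

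For a system $(x,y)$ of length two, let $c_1x+c_2y$ be balanced for the weights $(t,1-t)$, and define

$$G_{xy}(s)=\log(c_1/c_2),\qquad s=\log\frac t{1-t}.$$

Then $G_{yx}(-s)=-G_{xy}(s)$ and $4t(1-t)=w(s)^{-2}$. Lebesgue measure $dt$ corresponds to the probability measure

$$d\sigma(s)=\frac{ds}{4w(s)^2},\qquad\text{for which}\qquad\int w\,d\sigma=\frac\pi2.$$

**Lemma 4.2.** If $s<s'$, then $0\le G_{xy}(s')-G_{xy}(s)\le s'-s$. Moreover, $\int G_{xy}\,d\sigma=0$.

**Proof.** Let $t,c$ and $t',c'$ correspond to $s$ and $s'$, and put $r_i=c_i'/c_i$. By (7),

$$tr_1+(1-t)r_2\le1,\qquad t'/r_1+(1-t')/r_2\le1.$$

Multiplying and writing $\rho=r_1/r_2$, we obtain $(\rho-1)(\rho-e^{s'-s})\le0$. This is the first assertion.

For the second, $G_{xy}(s)$ is a subgradient of the continuous convex function $t\mapsto\Phi(t,1-t)$, which vanishes at both ends of $[0,1]$. □

The next lemma says that the relative size of two pieces of a balanced vector depends little on the remaining pieces.

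**Lemma 4.3.** Let $u$ be balanced for $h$, and let $I,J$ be disjoint nonempty index sets. Put $x=u_I/\|u_I\|$, $y=u_J/\|u_J\|$, and $s=\log(h_I/h_J)$. Then

$$\Big|\log\frac{\|u_I\|}{\|u_J\|}-G_{xy}(s)\Big|\le2\delta w(s).$$

**Proof.** Put $t=h_I/(h_I+h_J)$, and write the balanced vector of $(x,y)$ for $(t,1-t)$ as $r_1u_I+r_2u_J$. The quantity to be estimated is $D=|\log(r_1/r_2)|$. Apply (8) to the original system and the set $I\cup J$, and apply (7) to the pair. This gives

$$tr_1+(1-t)r_2\le\frac\kappa{\|u_{I\cup J}\|},\qquad\frac t{r_1}+\frac{1-t}{r_2}\le\|u_{I\cup J}\|.$$

The product of these inequalities is $1+4t(1-t)\sinh^2(D/2)\le\kappa$. Hence

$$\sinh(D/2)\le w(s)\sinh\delta\le\sinh(\delta w(s)).\qquad\square$$

We also need a local stability property of Cauchy's equation, of the kind due to Skof (Ref. 17).

**Lemma 4.4.** Let $g$ be bounded on $[0,L]$ or on $\{0,1,\dots,L\}$, with $L>0$. If $|g(s+t)-g(s)-g(t)|\le\eta$ whenever the terms are defined, then $|g(s)-sg(L)/L|\le3\eta$.

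**Proof.** Subtract a linear function so that $g(L)=0$, and let $M=\sup|g|$. For $s\le L/2$, we have $|g(s)|\le(M+\eta)/2$. For $s>L/2$, we have $|g(s)|\le|g(L-s)|+\eta$. Thus $M\le(M+3\eta)/2$. □

## 5. Norms of Disjoint Sums

We treat three vectors first.

**Lemma 5.1.** For every system $(x_1,x_2,x_3)$, there is $\theta\in[0,1]$ such that

$$G_{x_ix_j}(s)=\theta s+O(\delta w(s)),\qquad i\ne j,\ s\in\mathbb R,\tag{10}$$

$$\log\Big\|\sum t_ix_i\Big\|=\log\|t\|_{1/\theta}+O(\delta),\qquad t\ne0.\tag{11}$$

**Proof.** Write $G_{ij}=G_{x_ix_j}$. Take weights proportional to $(e^{s+s'},e^{s'},1)$, and apply Lemma 4.3 to the three pairs of indices. The logarithms of the coefficients cancel, leaving

$$|G_{12}(s)+G_{23}(s')-G_{13}(s+s')|\le2\delta\,[w(s)+w(s')+w(s+s')].\tag{12}$$

Set $s=0$ and integrate with respect to $d\sigma(s')$. By Lemma 4.2 and the integrability of $w$, we get $G_{12}(0)=O(\delta)$. Similarly, $G_{23}(0)=O(\delta)$.

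Setting one variable equal to zero in (12) now shows that $G_{12}$ and $G_{23}$ differ from $G=G_{13}$ by $O(\delta w)$. In particular, $G(0)=O(\delta)$. Let

$$\theta=G(1)-G(0),\qquad g(s)=G(s)-\theta s.$$

Then $\theta\in[0,1]$ by Lemma 4.2, $g(1)=O(\delta)$, and

$$g(s+s')-g(s)-g(s')=O\big(\delta\,[w(s)+w(s')+w(s+s')]\big).$$

Lemma 4.4 gives $g=O(\delta)$ on $[0,1]$. Also, $g(s+1)-g(s)=O(\delta w(s))$. Moving away from $[0,1]$ in unit steps and summing a geometric series, we obtain $g(s)=O(\delta w(s))$ for all $s$. This proves (10).

Put $\Psi(h)=\Phi(h)-\theta\sum h_i\log h_i$. Given a positive probability vector $h$, let $H=h_1+h_2$, and consider the segment

$$(tH,(1-t)H,h_3),\qquad0\le t\le1.$$

Along it, $\Psi$ is absolutely continuous. With $s=\log(t/(1-t))$, its derivative is almost everywhere

$$H[\log(c_1/c_2)-\theta s]=O(\delta w(s)),$$

by Lemma 4.3 and (10). Integration gives $\Psi(h)=\Psi(H,0,h_3)+O(\delta)$. The same argument for the pair $(x_1,x_3)$ takes us to a vertex, where $\Psi=0$. Thus $\Psi=O(\delta)$, and Lemma 4.1(b) gives (11). □

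We call $\theta$ the *exponent* of the triple. If two triples share a pair, their exponents differ by $O(\delta)$, by (10) at $s=1$. Changing $\theta$ by $O(\delta)$ within $[0,1]$ preserves (10) and (11), since $|s|\le2w(s)$ and

$$\big|\log\|t\|_{1/\theta}-\log\|t\|_{1/\theta'}\big|\le|\theta-\theta'|\log3,\qquad t\in\mathbb R^3\setminus\{0\}.$$

Iterating (11) over a long sum would give an error that grows with its length. We avoid this by measuring each third of the system against vectors taken from another third.

**Theorem 5.1.** For every system $x_1,\dots,x_N$ with $N\ge3$, there is $\theta\in[0,1]$ such that

$$\log\Big\|\sum t_ix_i\Big\|=\log\|t\|_{1/\theta}+O(\delta),\qquad t\ne0.$$

The implied constant does not depend on $N$.

**Proof.** Divide the indices into three blocks $B_1,B_2,B_3$ whose sizes differ by at most one, and let $X_1,X_2,X_3$ be the corresponding spans. Let $m=2^L$ be the largest power of two not exceeding $\lfloor N/3\rfloor$. Then $m\le|B_k|\le2m$.

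*Step 1. A common exponent.* Call a triple *transversal* if it has one vector in each $X_k$. Any two transversal triples are connected by three replacements of a single vector. So there is $\theta_0\in[0,1]$ with which (10) and (11) hold for every transversal triple, and for every triple that shares a pair with one.

By Lemma 4.3, whenever pieces $u_I,u_J$ of a balanced vector lie in two different spaces $X_k$,

$$\log\frac{\|u_I\|}{\|u_J\|}=\theta_0s+O(\delta w(s)),\qquad s=\log\frac{h_I}{h_J}.\tag{13}$$

*Step 2. Sums with equal coefficients.* Let $(y_i)$ and $(z_i)$ be systems of the same length, at most $m$, lying in two different spaces $X_k$. Let $\sum c_iy_i+\sum c_i'z_i$ be balanced for equal weights. By (13) with $s=0$,

$$\log(c_i/c_j')=O(\delta)\quad\text{for all }i,j,\qquad\log\frac{\|\sum c_iy_i\|}{\|\sum c_i'z_i\|}=O(\delta).$$

Monotonicity of the norm gives

$$\log\Big\|\sum y_i\Big\|=\log\Big\|\sum z_i\Big\|+O(\delta).$$

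The same holds for two systems in the same $X_k$, by comparing both with a system in another.

For $0\le l\le L$, let $g(l)$ be the logarithm of the norm of the sum of one fixed system of length $2^l$ in $X_1$. Then $0\le g(l)\le l\log2$. We now use the grouping argument familiar from Refs. 5 and 9. Split a system of length $2^{l+l'}\le m$ into $2^{l'}$ groups of length $2^l$. The group sums have norms $e^{g(l)+O(\delta)}$, and after normalization they form a system. Hence

$$g(l+l')=g(l)+g(l')+O(\delta).$$

Put $\theta=g(L)/(L\log2)$ if $L\ge1$, and $\theta=\theta_0$ if $L=0$. By Lemma 4.4,

$$\log\Big\|\sum_{i=1}^ky_i\Big\|=\theta\log k+O(\delta)\tag{14}$$

for every system that lies in one of the three spaces and whose length $k\le m$ is a power of two.

If $L\ge1$, apply (11) to a triple with two vectors in $X_1$ and one in $X_2$. This gives $g(1)=\theta_0\log2+O(\delta)$. Comparison with (14) shows that $\theta=\theta_0+O(\delta)$. We may therefore use $\theta$ in place of $\theta_0$ in Step 1.

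*Step 3. Arbitrary sums in one block.* Fix a block $B$, a positive probability vector $h$ on $B$, and a set $R$ of $m$ indices from another block. Let

$$u=\sum_{i\in B\cup R}c_ix_i$$

be balanced for the weights $h_i/2$ on $B$ and $1/(2m)$ on $R$. By Lemma 4.3 and (10) at $s=0$, there is a number $\gamma$ with $\log c_j=\gamma+O(\delta)$ for all $j\in R$. So (14) gives

$$\log\|u_J\|=\gamma+\theta\log|J|+O(\delta)$$

whenever $J\subseteq R$ and $|J|$ is a power of two. Applying (13) to $B$ and $R$, we find

$$\log\|u_B\|=\gamma+\theta\log m+O(\delta).$$

For $i\in B$, let $k_i$ be the least of $1,2,4,\dots,m$ with $k_i\ge mh_i$. Apply (13) to $\{i\}$ and a subset of $R$ of size $k_i$. Here $s=\log(mh_i/k_i)\le0$, and $w(s)\le k_i/(mh_i)$. Therefore

$$\log\frac{c_i}{\|u_B\|}=\theta\log h_i+O\Big(\frac{\delta k_i}{mh_i}\Big).$$

Since $k_i\le1+2mh_i$, we have $\sum_Bk_i\le4m$. Consequently,

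$$\sum_Bh_i\log\frac{c_i}{\|u_B\|}=\theta\sum_Bh_i\log h_i+O(\delta).\tag{15}$$

Let $\Phi_B$ be the entropy function of the block. By definition, $\Phi_B(h)$ is at least the left side of (15). Conversely, if $t_i>0$ and $\|\sum_Bt_ix_i\|\le1$, then Jensen's inequality and (8) give

$$\sum_Bh_i\log\frac{t_i}{c_i}\le\log\sum_Bh_i\frac{t_i}{c_i}\le\log\frac\kappa{\|u_B\|}.$$

So $\Phi_B(h)$ exceeds the left side of (15) by at most $\log\kappa\le2\delta$. Lemma 4.1(b) now proves the theorem for sums within each block, with the same $\theta$ for all three.

*Step 4. The whole system.* It suffices to consider $t_i>0$. Write $\sum t_ix_i=y_1+y_2+y_3$ with $y_k\in X_k$. Apply (11) to the transversal triple $(y_k/\|y_k\|)$, and then apply Step 3 to each $y_k$. □

## 6. Lattices with Nearly Optimal Truncations

We can now prove (1). By Theorem 3.1, it is a consequence of the following statement.

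**Theorem 6.1.** There is an absolute constant $C$ with the following property. Let $X$ be a reflexive Banach lattice of dimension at least three, with $\kappa=\kappa(X)<\infty$. Then there are $p\in[1,\infty]$ and a lattice isomorphism $S$ of $X$ onto a space $L^p(\nu)$ such that

$$\|S\|\|S^{-1}\|\le\big(\sqrt\kappa+\sqrt{\kappa-1}\big)^C.$$

If $X$ is infinite dimensional, then $1<p<\infty$.

**Proof.** Let $C_0$ be the implied constant in Theorem 5.1, and put $M=e^{2C_0\delta}$. For a finite disjoint family $(z_i)$ of positive vectors, consider the closed set of those $\theta\in[0,1]$ for which

$$M^{-1}\big\|(\|z_i\|)\big\|_{1/\theta}\le\Big\|\sum z_i\Big\|\le M\big\|(\|z_i\|)\big\|_{1/\theta}.\tag{16}$$

We claim that these sets have the finite intersection property. Given finitely many families, let $e$ be the sum of all their members and of three disjoint nonzero positive vectors. Replace each member $z$ by

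$$z^{(k)}=(e/k)\lfloor kz/e\rfloor,$$

taken to be zero where $e=0$. This preserves disjointness, and $0\le z-z^{(k)}\le e/k$. All the new vectors lie in the span of one system of length at least three, obtained by restricting $e$ to the cells of a finite partition and normalizing. Theorem 5.1 gives one $\theta_k$ satisfying (16) for all the new families. Any cluster point of $(\theta_k)$ satisfies (16) for the original ones.

By compactness, a single $\theta=1/p$ satisfies (16) for all families. The passage from (16) to an isomorphism is classical (Refs. 8 and 10); we give it to keep track of the constant. Order the finite measurable partitions $\mathcal E$ by refinement, take an ultrafilter $\mathcal U$ containing all tails, and set

$$\|x\|_0=\lim_{\mathcal U}\big\|(\|x1_E\|)_{E\in\mathcal E}\big\|_p.$$

This is a lattice norm, and $M^{-1}\|x\|\le\|x\|_0\le M\|x\|$. For disjoint $x,y$, all sufficiently fine partitions separate their supports, so

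$$\|x+y\|_0=\big\|(\|x\|_0,\|y\|_0)\big\|_p.$$

If $p<\infty$, Kakutani's theorem (Ref. 8, Theorem 1.b.2) says that a Banach lattice with this property is lattice isometric to some $L^p(\nu)$.

If $p=1$ or $p=\infty$, an infinite disjoint sequence would span a copy of $\ell^1$ or $c_0$, contrary to reflexivity. In these cases $X$ is finite dimensional, and $(X,\|\cdot\|_0)$ is $\ell^p_N$.

The distortion is at most $M^2=e^{4C_0\delta}$, as required. □

In infinite dimensions, the constant in (16) can be made explicit. We use Krivine's theorem (Ref. 18) in the following form: a sequence equivalent to the unit vector basis of $\ell^p$ has, for each $m$ and $\epsilon>0$, $m$ disjoint finite blocks that are $(1+\epsilon)$-equivalent to the unit vector basis of $\ell^p_m$.

**Theorem 6.2.** Let $X$ be an infinite-dimensional Banach lattice with $\tau(X)<\infty$. Then, for some $p\in(1,\infty)$, all finite disjoint families satisfy (16) with $\theta=1/p$ and $M=4\tau(X)+1$. Consequently,

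$$d(X)\le(4\tau(X)+1)^2.$$

**Proof.** Let $\kappa=\kappa(X)\le\tau(X)$, and take $p$ from Theorem 6.1. Suppose that $(u,a)$ is aligned, that $E,F$ are disjoint, and that $\langle u1_F,a\rangle$ is positive and at least $\langle u1_E,a\rangle$. Applying (6) to $E\cup F$ gives

$$\|u1_E\|\|a1_F\|\le2\kappa\langle u1_F,a\rangle\le2\kappa\|u1_F\|\|a1_F\|,$$

and hence

$$\|u1_E\|\le2\kappa\|u1_F\|.\tag{17}$$

Consider first a system $x_1,\dots,x_N$ whose disjoint complement is infinite dimensional. Let $h_i=k_i/m$ be a probability vector, with positive integers $k_i$. The complement contains a normalized disjoint sequence, and this sequence is equivalent to the basis of $\ell^p$. By Krivine's theorem, after taking absolute values, the complement contains a system $z_1,\dots,z_m$ in which every sum of $k$ members has norm within a factor $1+\epsilon$ of $k^{1/p}$.

Let $z$ be the normalized sum of the $z_j$. Let $u=\sum c_ix_i+cz$ be balanced for the weights $h_i/2$ and $1/2$, and let $a$ be the aligned unit functional from the proof of Lemma 4.1. Both $c$ and $\|\sum c_ix_i\|$ lie in $[1/2,1]$.

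The vector $cz$ is a sum of $m$ pieces whose pairings with $a$ add up to $1/2$. The $k_i$ largest of these pairings add up to at least $h_i/2$, and the $k_i$ smallest to at most $h_i/2$. Compare $c_ix_i$ with each of these two groups by (17). With $\kappa'=(1+\epsilon)^2\kappa$, we obtain

$$\frac{c\,h_i^{1/p}}{2\kappa'}\le c_i\le2\kappa'c\,h_i^{1/p}.$$

Therefore

$$\frac1{4\kappa'}\le\Big\|\sum h_i^{1/p}x_i\Big\|\le4\kappa'.$$

Letting $\epsilon\to0$, and using density and homogeneity, we obtain (16) with $M=4\kappa$ for all multiples of the vectors of this system.

For an arbitrary system, $X$ is the sum of the bands generated by the $x_i$ and of their disjoint complement. One of these bands is infinite dimensional. So the preceding case applies after deleting at most one vector, and restoring that vector increases $M$ by at most one. The bound for $d(X)$ follows from the renorming in the proof of Theorem 6.1. □

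The linear growth of $M$ is optimal: in $X_\epsilon$, inequality (16) requires $M\ge\sqrt{1+\epsilon}\ge\tau(X_\epsilon)$. For $d(X)$ itself, the best power of $\tau(X)$ in infinite dimensions lies between one and two. We have not determined it.

**Corollary 6.1.** Let $X$ be a reflexive, strictly convex Banach lattice of dimension at least three. The following statements are equivalent:

(a) the solution of every problem satisfying (BLCQ) is a truncated solution;

(b) no problem satisfying (BLCQ) has two distinct truncated solutions;

(c) $X$ is lattice isometric to some $L^p(\nu)$, $1<p<\infty$.

**Proof.** By Theorem 3.1 and Proposition 3.1, each of (a) and (b) implies $\kappa(X)=1$. Theorem 6.1 then gives a lattice isometry, and strict convexity excludes $p=1$ and $p=\infty$. The converse implications were noted in Section 2.2. □

Thus each of the two assertions in Theorem 6.1 of Ref. 1, optimality and uniqueness, is enough to identify the space.

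**Corollary 6.2.** A Banach lattice has an equivalent lattice norm with finite $\tau$ if and only if it is lattice isomorphic to some $L^p(\nu)$, $1<p<\infty$.

**Proof.** In finite dimensions both statements hold. In infinite dimensions, use Theorems 3.1 and 6.1 together with $\tau(L^p)=1$. □

We close with three special cases.

*Rearrangement Invariant Norms.* Let $X$ be a rearrangement invariant space on $[-\pi,\pi]$, such as an Orlicz or Lorentz space, and suppose that some equivalent lattice norm has finite $\tau$. Applying (16) to partitions into sets of equal measure shows that $\|1_E\|$ is comparable to $|E|^{1/p}$. A second application shows that the norm is equivalent to $\|\cdot\|_p$ on simple functions, which are dense by reflexivity. So $X=L^p$ as a set. In every other such space, truncation has no uniform guarantee under any equivalent lattice norm.

*Mixed Norms.* For $p\ne r$, the space $L^p(L^r)$ on a square contains disjoint sequences spanning $\ell^p$ and $\ell^r$. Hence $\tau=\infty$ for every equivalent lattice norm. If $1<p,r<\infty$, truncated solutions for the usual norm exist under (BLCQ) by Theorem 2.1, but their norms can exceed the optimal value by an arbitrarily large factor.

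*Discretized Problems.* Let $X$ be the space of $k\times k$ arrays, $k\ge2$, with any lattice norm within a factor of two of the norm of $\ell^p_k(\ell^r_k)$. Testing one row and one column gives $d(X)\ge\frac14k^{|1/p-1/r|/2}$. By (1),

$$\tau(X)\ge c\,k^{c|1/p-1/r|}$$

for an absolute constant $c>0$. When $p\ne r$, the worst loss from truncation therefore grows at least as a power of the grid size.
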